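# Quantifying the Greedy Behavior of the SEMO and the GSEMO under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a cardinality constraint, the evolutionary algorithms SEMO and GSEMO inherit the greedy guarantee for monotone submodular maximization. We ask how much of it survives under $k$ matroid constraints, where the greedy ratio is $1/(k+1)$. For fixed $k$, a ground set of size $n$, and feasible sets of size at most $r$, we show that both algorithms achieve a $(1-o(1))\frac{\ln\ln r}{\ln r}$-approximation in expected time $\mathcal O(n(\log n+r^2))$. This ratio is tight, including its leading constant. For every fixed $k$ and $\delta>0$, and $n$ at least a suitable power of $r$, we give weighted coverage instances on which the greedy algorithm is almost optimal. With high probability, the SEMO never exceeds the ratio $(1+o(1))\frac{\ln\ln r}{\ln r}$ on them, and the GSEMO does not exceed it within $n^{k+1-\delta}$ iterations. The exponent $k+1$ is the exact threshold, as the GSEMO gets arbitrarily close to the greedy ratio in expected time $\mathcal O(rn^{k+1})$. For symmetric submodular functions we determine the corresponding ratio up to a factor of 2.

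**Keywords**

Submodular functions, matroid constraints, greedy algorithms, Pareto optimization, approximation, lower bounds, runtime, theory.

## 1 Introduction

The greedy algorithm builds a solution by repeatedly adding a feasible element of largest marginal value. For monotone submodular functions, it achieves the ratio $1-1/e$ under a cardinality constraint (Nemhauser et al., 1978) and $1/(k+1)$ under $k$ matroid constraints (Fisher et al., 1978). If there are $n$ elements and feasible sets have size at most $r$, it needs $\mathcal O(nr)$ evaluations, however large $k$ is.

Friedrich and Neumann (2015) identified two ways in which evolutionary algorithms obtain such guarantees. The first is greedy behavior. The multiobjective algorithm GSEMO stores the best solution found for each size and extends it by single insertions, which yields the ratio $1-1/e$ under a cardinality constraint. The second is local search. Under $k$ matroid constraints they wait for mutations that insert and remove elements simultaneously, and this leads to runtime bounds with $k$ in the exponent. Among their open problems is whether there is a general relationship between the SEMO, the variant that flips only one bit, and greedy algorithms.

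The two analyses leave a natural question between them. *What is the first mechanism worth under matroid constraints?* In particular, does the GSEMO match the greedy algorithm in a polynomial time whose exponent does not depend on $k$?

One might expect so, since every greedy step is a likely mutation. However, the population may replace a partial greedy solution by a slightly better solution of the same size. This is harmless under a cardinality constraint. Under a matroid constraint, the new solution can block one part of the optimum and make another part redundant. We show that this effect costs an unbounded factor, and we determine the factor. In the following statements, $k$ is fixed and asymptotic ratios refer to $r\to\infty$.

- We construct *weighted coverage* instances with *$k$ partition matroids* on which the greedy algorithm is $(1-o(1))$-optimal. With high probability, the SEMO stays at a ratio of at most $(1+o(1))\ln\ln r/\ln r$ forever, and the GSEMO stays there for $n^{k+1-\delta}$ iterations (Theorem 1 and Corollary 1). This holds for every $k\ge1$ and $\delta>0$, from a random as well as from the empty initial solution. The instances contain loops and need $n\ge r^c$ for a constant $c=c(k,\delta)$.

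- For every *monotone submodular* function under *$k$ arbitrary matroids*, both algorithms achieve the matching ratio $(1-o(1))\ln\ln r/\ln r$ in expected time $\mathcal O(n(\log n+r^2))$ (Theorem 2 and Corollary 2). For non-negative *linear* functions they achieve the greedy ratio $1/k$ in the same time (Theorem 3).

- For monotone submodular functions, the GSEMO achieves the ratio $(1-\varepsilon)/(k+1)$ in expected time $\mathcal O(rn^{k+1}\log(2/\varepsilon))$ (Theorem 4). When $r$ is a small power of $n$, its worst-case ratio is therefore asymptotically unchanged over a long range of time budgets and becomes constant at the exponent $k+1$.

- For *symmetric submodular* functions, the ratio reached before this threshold lies between $\frac12-o(1)$ and $1+o(1)$ times $\ln\ln r/\ln r$ (Theorem 5).

Most later work on Pareto optimization transfers greedy guarantees to the GSEMO under a single size constraint (e.g., Qian et al., 2015, 2019). Closest to our question are Do and Neumann (2020, 2021). For one partition matroid with capacities $d_i\ge1$, their insertion-based analysis gives the ratio $1-e^{-\min_i d_i/r}$, where $r=\sum_i d_i$. This is about $1/r$ for unit capacities. Theorem 2 improves this worst case exponentially and covers all matroid intersections, and Theorem 1 shows that insertions give no more. The results of Reichel and Skutella (2010) for linear functions and of Friedrich et al. (2018) for symmetric functions under matroid constraints rely on exchanges. We are not aware of an earlier lower bound for the SEMO or the GSEMO in this setting.

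Our bounds concern these two algorithms and not the approximability of the problem. Specialized algorithms achieve $1-1/e$ for one matroid (Călinescu et al., 2011) and $1/(k/2+o(k))$ for $k$ matroids (Singer and Thiery, 2026).

Several of our tools are classical. Counting the optimal elements blocked by a partial solution goes back to the analysis of the greedy algorithm (Fisher et al., 1978), and pairing cheap elements with optimal ones is the usual way to show that analysis tight. Tracking one value threshold per solution size follows Friedrich et al. (2010) and Friedrich and Neumann (2015). Theorem 4 combines the local search argument of Lee et al. (2009) with multiplicative drift (Doerr et al., 2012), and we include it to locate the threshold. The main contributions are Theorems 1 and 2.

Section 2 introduces the problem and the algorithms. Section 3 contains the lower bound, and Section 4 the guarantees for monotone functions. Section 5 treats symmetric functions, and Section 6 lists open problems.

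## 2 Preliminaries

### 2.1 Submodular Functions and Matroids

Let $X$ be a ground set of $n$ elements. We identify subsets of $X$ with bit strings and write $S+x$ and $S-x$ for adding and removing an element. Throughout, $f:2^X\to\mathbb R_{\ge0}$ satisfies $f(\emptyset)=0$ and is *submodular*, that is, $f(S+x)-f(S)\ge f(S'+x)-f(S')$ for $S\subseteq S'$ and $x\notin S'$. It is *monotone* if these marginal values are non-negative, and *symmetric* if $f(S)=f(X\setminus S)$ for all $S$. In a *weighted coverage function*, each element covers a set of weighted items, and $f(S)$ is the total weight covered by $S$.

Fix an order of a set $S$, and let $v_x$ be the marginal value of $x\in S$ with respect to its predecessors. Then $f(S)=\sum_{x\in S}v_x$, and submodularity gives

$$f(Q)\ge\sum_{x\in Q}v_x\qquad\text{for all }Q\subseteq S.\tag{1}$$

We are given matroids $M_1,\dots,M_k$ on $X$. A set is *feasible* if it is independent in all of them, and $\mathrm{OPT}$ is the largest value of a feasible set. We assume $\mathrm{OPT}>0$ and let $r$, with $2\le r\le n$, be an upper bound on the size of feasible sets. A feasible set $S$ is an *$\alpha$-approximation* if $f(S)\ge\alpha\cdot\mathrm{OPT}$.

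A *partition matroid* divides $X$ into parts and limits the number of elements chosen from each part by a capacity. As in Friedrich and Neumann (2015), capacity 0 is allowed. Elements of such a part are called *loops*.

### 2.2 Algorithms

Let $z(S)=f(S)$ if $S$ is feasible and $z(S)=-1$ otherwise. A set $S$ *dominates* $S'$ if $z(S)\ge z(S')$ and $|S|\le|S'|$. It does so *strictly* if one of the inequalities is strict. We study the SEMO (Laumanns et al., 2002) and the GSEMO (Giel, 2003) with this formulation, which is that of Friedrich and Neumann (2015).

**Algorithm 1** SEMO and GSEMO

1. Set $P=\{S\}$, where $S$ is either uniformly random or empty.
2. Choose a parent $S\in P$ uniformly at random.
3. Create an offspring $Y$ from $S$. The SEMO flips one uniformly chosen bit. The GSEMO flips each bit independently with probability $1/n$.
4. Unless a member of $P$ strictly dominates $Y$, remove all members dominated by $Y$ and add $Y$. Go to step 2.

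Time is measured in iterations, and all results hold for both initializations.

Once a set has been generated, $P$ always contains a set that dominates it. The population has at most one member of each size. It also has at most one infeasible member, and none if $\emptyset\in P$. Hence $|P|\le r+1$, and a specific one-bit flip of a specific member has probability at least $1/(en(r+1))$.

LEMMA 1: *The expected time until the SEMO or the GSEMO has included $\emptyset$ in the population is $\mathcal O(n\log n+nr\log r)$.*

PROOF: The smallest size $\ell$ in $P$ never increases, and it decreases with probability at least $\ell/(en|P|)$. If $\ell>r$, all members are infeasible and $|P|=1$. The expected time is therefore at most $\sum_{\ell>r}^n en/\ell+\sum_{\ell=1}^r en(r+1)/\ell$. □

## 3 Coverage Functions under Partition Matroid Constraints

We begin with the lower bound. The instance has $R$ levels of *targets*, each of total value 1, where higher levels consist of more and lighter elements. Cheap *slots* block the targets level by level. In addition, a solution may contain one *head*, which makes one level of targets redundant.

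The population will reach a state in which every member has blocked the levels below some $t$ and covers level $t$ by its head. The targets above level $t$ are then too light to compete with the slots. Members of different sizes use different heads, so the values of the levels never add up.

### 3.1 The Instance

Fix integers $k\ge1$ and $R\ge3$, and set

$$\rho=11R\lceil\ln R\rceil,\quad \beta=\frac1\rho,\quad m_t=k\rho^{t+1},\quad \varphi_t=\frac1{m_{t+1}},\quad q_t=3\sum_{i=1}^t m_i,\quad r=q_R+1.$$

Note that $q_0=0$, $m_t\varphi_t=\beta$, and $r>R^{R+1}$. We also need the multiplicities

$$\mu_s=r^3R^{2(s-1)}\quad(1\le s<R),\qquad \mu_R=r^2\mu_{R-1},\qquad \mu=r^3\mu_R.$$

The ground set consists of the following elements, where $1\le s,t\le R$.

- *Targets.* Level $t$ has targets $o_{t,i}$, $i\in\mathbb Z_{m_t}$. Each covers its own item of weight $1/m_t=\varphi_{t-1}$.
- *Slots.* A slot is a class of $\mu$ identical elements, and a set *uses* the slot if it contains one of them. Block $B_t$ consists of the slots $b_{t,i}$, $i\in\mathbb Z_{m_t}$. Each covers its own item of weight $4\varphi_t$. Block $C_t$ consists of $2m_t$ slots. Each covers two items of its own, a *private* one of weight $2\varphi_t$ and a *shared* one of weight $\varphi_t$.
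- *Heads.* There are $\mu_s$ identical heads of type $s$. They cover the items of all targets of level $s$, the shared items of $C_s,\dots,C_R$, and one further item of weight $s\beta$.
- *Loops.* All remaining elements cover nothing.

In the partition matroid $M_l$, $1\le l\le k$, the loops form a part of capacity 0. All other parts have capacity 1. They are the set of all heads, each slot of each $C_t$, and the sets $b_{t,i+l}\cup\{o_{t,i}\}$.

Thus a feasible set has no loop, at most one head, and at most one element per slot. If it contains $o_{t,i}$, it uses none of the $k$ distinct slots $b_{t,i+1},\dots,b_{t,i+k}$. There are $r-1$ slots, and the largest feasible sets have size $r$. The number $N$ of elements that are not loops satisfies

$$N\le r+2\mu_R+(r-1)\mu\le r\mu=r^9R^{2(R-2)}\le r^{11}.$$

The items of $B_t$ weigh $4\beta$ in total, and those of $C_t$ weigh $6\beta$. The set of all targets is feasible, and $11R\beta=1/\lceil\ln R\rceil\le1/2$. This gives the following bounds.

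(F1) We have $R\le\mathrm{OPT}\le R+1/2$.

(F2) A feasible set without targets has value at most $1+1/\lceil\ln R\rceil$.

(F3) A set without a head and with at most $k$ targets has value at most $10R\beta+\beta^2<1$.

In the presence of a head of type $s$, the marginal values of distinct slots and targets add up. A slot of $B_t$ contributes $4\varphi_t$. A slot of $C_t$ contributes $3\varphi_t$ if $t<s$ and $2\varphi_t$ otherwise. A target of level $t$ contributes $0$ if $t=s$ and $\varphi_{t-1}$ otherwise.

A head of type $s$ has value $1+s\beta+2\beta(R-s+1)$, so the greedy algorithm first takes a head of type 1. As $\varphi_{t-1}>4\varphi_t$, it takes every target of level $t\ge2$ before it could block that target with a slot of $B_t$. It therefore obtains value at least $R$.

### 3.2 Stable Populations

Order the slots by blocks as $B_1,C_1,\dots,B_R,C_R$. For every head, their contributions strictly decrease from one block to the next. For $0\le j<r$, let $V_s(j)$ be the largest value of a set consisting of a head of type $s$ and one element from each of $j$ slots. It is attained exactly by the sets that fill the blocks in this order, and it strictly increases with $j$.

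Let $u_s(j)$ be the number of slots of $C_s$ that are not among the first $j$ slots. Comparing the covered items gives

$$V_s(j)-V_{s+1}(j)=\varphi_s\,u_s(j)-\beta\qquad(1\le s<R).\tag{2}$$

This difference is $\beta$ for $j\le q_{s-1}+m_s$ and $-\beta$ for $j\ge q_s$. With $p_s=q_s-m_s$, it is positive for $j<p_s$, zero for $j=p_s$, and negative for $j>p_s$. Define $U_s(j)=\max_{s'\ge s}V_{s'}(j)$. As $p_1<\dots<p_{R-1}$, we obtain for $s<R$

$$U_s(j)=V_s(j)\ \text{ for }j\le p_s,\qquad U_s(j)>U_{s+1}(j)\ \text{ for }j<p_s,\qquad U_s(j)=U_{s+1}(j)\ \text{ for }j\ge p_s.\tag{3}$$

Call a feasible set *$s$-plain* if it contains no target and no head of type less than $s$. By (F3), an $s$-plain set of size $j+1$ has value at most $U_s(j)$, and equality requires a head. Call an $s$-plain set *$s$-optimal* if it attains this bound or is empty.

Since $U_s$ is strictly increasing, the only $s$-plain sets that dominate an $s$-optimal set are the $s$-optimal sets of the same size. A population is *$s$-settled* if it consists of one $s$-optimal set of each size $0,\dots,r$. It remains $s$-settled whenever the offspring is $s$-plain or infeasible.

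LEMMA 2: *A 1-settled population remains 1-settled in every iteration that flips at most $k$ elements other than loops.*

PROOF: Let $S$ be the parent and $Y$ the offspring. We may assume that $Y$ is feasible and contains a target. Then $Y$ differs from $S$ in at most $k$ elements and contains $a$ targets, where $1\le a\le k$. Let $\ell=|Y|-1$. It suffices to show $f(Y)<U_1(\ell)$, because $Y$ is then strictly dominated by the member of the same size. If $Y$ has no head, this follows from (F3). So let $Y$ have a head of type $s$.

Choose a target in $Y$ of the lowest level $t$. The set $Y$ uses none of the $k$ slots that block this target. One flip was spent on inserting the target, so at most $k-1$ elements were removed from $S$. Hence $S$ does not use all slots of $B_t$. Since $S$ is empty or fills the blocks in order, we get $|S|\le q_{t-1}+m_t$ and

$$\ell<q_{t-1}+m_t+k\le q_t.\tag{4}$$

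The value $f(Y)$ is at most $V_s(\ell-a)$ plus the contributions of the $a$ targets. We distinguish three cases.

*Case 1: $\ell\le q_{t-1}$.* Each target of $Y$ contributes at most $\varphi_{t-1}$, while each of the first $\ell$ slots contributes at least $2\varphi_{t-1}$. Hence $f(Y)<V_s(\ell)$.

*Case 2: $\ell>q_{t-1}$ and $s=t$.* Targets of level $t$ contribute nothing, and the other targets of $Y$ contribute at most $\varphi_t$. By (4), each of the first $\ell$ slots contributes at least $2\varphi_t$. Again $f(Y)<V_s(\ell)$.

*Case 3: $\ell>q_{t-1}$ and $s\ne t$.* We have $f(Y)\le V_s(\ell)+k/m_t$. If $s<t$, then $u_{s'}(\ell)=0$ for all $s'<t$, and (2) gives $V_s(\ell)\le V_t(\ell)-\beta$. If $s>t$, then (4) gives $u_t(\ell)\ge2m_t-k$ and $u_{s'}(\ell)=2m_{s'}$ for all $s'>t$, and (2) gives $V_s(\ell)\le V_t(\ell)-\beta+k\varphi_t$. Since $k/m_t+k\varphi_t\le2\beta^2<\beta$, we conclude $f(Y)<V_t(\ell)$ for every $s\ne t$. □

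### 3.3 Lower Bound for the SEMO and the GSEMO

It remains to show that the algorithms run into this state by themselves. The multiplicities ensure that the head types $R,R-1,\dots,1$ appear in this order. Each new type then spreads through the population, but only up to size $p_s+1$. All constants hidden in this subsection are absolute, except in Corollary 1.

LEMMA 3: *Run the SEMO on the instance without loops, starting from $P=\{\emptyset\}$. There is a stopping time of expectation $\mathcal O(N)$ such that, with probability $1-\mathcal O(1/R)$, the population is 1-settled at this time and has never contained a target.*

PROOF: We divide the run into phases $s=R,R-1,\dots,1$. The *waiting part* of phase $s$ lasts until $\emptyset$ is chosen as parent and a head of type $s$ is flipped. The subsequent *spreading part* lasts until the population is $s$-settled. We stop at the end of phase 1, or earlier if one of the following failures occurs.

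(i) A target is flipped.

(ii) A head of type less than $R$ is flipped in the waiting part of phase $R$.

(iii) In the waiting part of a phase $s<R$, the parent is $\emptyset$ and a head of type less than $s$ is flipped.

(iv) A head is flipped in a spreading part.

Assume that no failure has occurred so far. In phase $R$, every feasible offspring is $R$-plain. A phase $s<R$ starts with an $(s+1)$-settled population, in which all members except $\emptyset$ have a head. Adding a second head is infeasible, so the population stays $(s+1)$-settled until the last iteration of the waiting part. Consequently, every feasible offspring in phase $s$ is $s$-plain, and a size at which $P$ has an $s$-optimal member keeps one.

The waiting part has expected length at most $(r+1)N/\mu_s$. At its end, $P$ has $s$-optimal members of sizes 0 and 1. For $s<R$, by (3), it also has them for all sizes $j+1$ with $j\ge p_s$.

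Put $p_R=r-1$. For $j<p_s$, an $s$-optimal set of size $j+1$ has a head of type $s$, again by (3). Adding any of the $\mu$ elements of an unused slot in its first incomplete block gives an $s$-optimal set of size $j+2$. Thus the spreading part has expected length at most $r(r+1)N/\mu$. The stopping time has expectation at most

$$\sum_{s=1}^R\frac{(r+1)N}{\mu_s}+\frac{Rr(r+1)N}{\mu}=\mathcal O(N/r^2).$$

The probability of a failure is at most its probability per iteration times the expected number of iterations in which it can occur. Using $\sum_{s'\le s}\mu_{s'}\le2\mu_s$, we bound (i), (ii), and (iv), respectively, by

$$\frac rN\cdot\mathcal O\!\left(\frac N{r^2}\right),\qquad \frac{2\mu_{R-1}}N\cdot\frac{(r+1)N}{\mu_R},\qquad \frac{2\mu_R}N\cdot\frac{Rr(r+1)N}{\mu}.$$

Each term is $\mathcal O(R/r)=\mathcal O(1/R)$.

For (iii), consider the first iteration of phase $s$, $1<s<R$, that chooses $\emptyset$ and flips a head of type at most $s$. This head has type less than $s$ with probability at most $2\mu_{s-1}/\mu_s=2/R^2$. Summing over the phases gives at most $2/R$. □

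THEOREM 1: *Let $k\ge1$, $R\ge3$, and $n\ge r^{33}$. On the instance of Section 3.1 with $n$ elements, the greedy algorithm obtains value at least $R\ge\mathrm{OPT}-1/2$. With probability $1-\mathcal O(1/R)$, the SEMO never finds a feasible solution of value greater than $1+1/\lceil\ln R\rceil$. For every $T$, the GSEMO finds no such solution within $T$ iterations with probability at least*

$$1-\mathcal O(1/R)-T\,(r^{11}/n)^{k+1}.$$

PROOF: The greedy algorithm was treated in Section 3.1. We first show that a run with random initialization is likely to reach $P=\{\emptyset\}$ before generating any other feasible set.

Compare it with a run that makes the same random choices on an instance in which only $\emptyset$ is feasible. The two runs agree until a nonempty set without loops is generated. The comparison run has a single member and reaches $\emptyset$ in expected time $\mathcal O(n\log n)$, as in the proof of Lemma 1. Its distribution is invariant under permutations of $X$. Hence, conditioned on the sizes of all generated sets and on which of them equal their parents, a generated set of size $\ell$ contains no loop with probability at most $(N/n)^\ell$. Sets of size at least 2 thus contribute $\mathcal O(n\log n)\cdot(N/n)^2$ to the probability that the runs diverge.

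Among singletons, we need not count offspring that equal their parent. After the first singleton, every parent is a singleton. A different singleton can arise only if the element of the parent is flipped, and given this flip, the offspring is $\emptyset$ with probability at least $1/e$. So we count at most $1+e$ singletons in expectation, and they contribute $\mathcal O(N/n)$. As $n\ge N^3$ and $n\ge R^{33}$, the total probability is $\mathcal O(N^2\log n/n)=\mathcal O(1/R)$.

From $P=\{\emptyset\}$ on, an iteration has no effect if it flips a loop or flips nothing. Restricted to the other iterations, the SEMO is the process of Lemma 3. For the GSEMO, such an iteration flips more than one element with probability at most $N/n$, and otherwise it flips a uniformly chosen one of the $N$ elements. The GSEMO can therefore be coupled with the process of Lemma 3 up to its stopping time, except with probability $\mathcal O(N^2/n)=\mathcal O(1/R)$.

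With probability $1-\mathcal O(1/R)$, both algorithms thus reach a 1-settled population without having accepted a feasible set that contains a target. By Lemma 2, they can leave this state only by flipping at least $k+1$ elements other than loops. The SEMO never does so. For the GSEMO, the probability per iteration is at most $\binom N{k+1}n^{-(k+1)}\le(r^{11}/n)^{k+1}$. A union bound and (F2) complete the proof. □

COROLLARY 1: *Fix $k\ge1$ and $0<\delta\le1/2$, and let $c=17(k+1)/\delta$. For all large $r$ and all $n\ge r^c$, there is a weighted coverage instance with $n$ elements, $k$ partition matroids, and feasible sets of size at most $r$ on which the greedy algorithm is $(1-o(1))$-optimal. With probability $1-o(1)$, the SEMO never exceeds the ratio $(1+o(1))\ln\ln r/\ln r$ on it, and the GSEMO does not exceed this ratio within $n^{k+1-\delta}$ iterations.*

PROOF: For fixed $k$, we have $\ln(q_R+1)=(1+o(1))R\ln R$. Choose the largest $R$ with $q_R+1\le r$. Then $\ln r=(1+o(1))R\ln R$, so $1/R=(1+o(1))\ln\ln r/\ln r$. Apply Theorem 1 with $T=n^{k+1-\delta}$. Its last term is at most $r^{11(k+1)}/n^\delta\le r^{-6(k+1)}$. □

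For $r=\lfloor n^{1/c}\rfloor$, the ratio is $\mathcal O(\log\log n/\log n)$. In particular, the SEMO has no constant approximation ratio even for a single partition matroid. Moreover, there is no fixed polynomial time within which the GSEMO guarantees a positive ratio that depends only on $k$.

## 4 Monotone Submodular Functions under Matroid Constraints

We now show that the instance of Section 3 is asymptotically the worst possible. The proofs use monotonicity only through the case $\gamma=1$ of the inequality

$$f(Q)\le f(S\cup Q)+(\gamma-1)f(S)\qquad\text{for all disjoint }S,Q\subseteq X.\tag{5}$$

We allow any $\gamma\ge1$ so that the results can be reused in Section 5.

### 4.1 Upper Bound Based on Insertions

Fix an inclusion-minimal optimal solution $O$. Order it greedily as $o_1,o_2,\dots$, always taking a remaining element of largest marginal value, and let $w_i$ be the marginal value of $o_i$. Submodularity gives $w_1\ge w_2\ge\cdots$, and minimality gives $w_{|O|}>0$.

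Let $W:[0,|O|]\to[0,\mathrm{OPT}]$ be the piecewise linear function with $W(i)=w_1+\dots+w_i$ at the integers. It is concave and strictly increasing. For a feasible set $S$, let $G(S)$ be the largest gain of a feasible insertion into $S$, or 0 if no such insertion has positive gain.

LEMMA 4: *Let $f$ satisfy (5), and let $S$ be feasible with $|S|\le j$ for an integer $j$. Then, for every real $b$ with $kj\le b\le|O|$,*

$$W(b)-W(kj)\le\gamma f(S)+(b-kj)\,G(S).$$

PROOF: Both sides are affine in $b$ between consecutive integers, so we may assume that $b$ is an integer. By the augmentation property of $M_l$, there is a set $O_l\subseteq O\setminus S$ with $|O_l|\ge|O|-j$ such that $S\cup O_l$ is independent in $M_l$. The intersection of these $k$ sets misses at most $kj$ elements of $O$. It therefore contains a set $Q\subseteq\{o_1,\dots,o_b\}$ with $|Q|=b-kj$, and $S\cup Q$ is feasible.

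By (1) and the order of the $w_i$, we have $f(Q)\ge W(b)-W(kj)$. By (5) and submodularity, $f(Q)\le\gamma f(S)+|Q|\,G(S)$. □

The lemma holds for every feasible set of the given size, so it is unaffected by replacements in the population. To use it, we cut $O$ into segments of equal value. A solution of small value cannot make a whole segment redundant, so its progress is governed by the length of the next unblocked segment. These lengths cannot grow quickly throughout, because they lie between 1 and $r$.

THEOREM 2: *Let $f$ be a submodular function satisfying (5), subject to $k$ matroid constraints. Let $0<\varepsilon\le1$, and let $K$ be a positive integer with $Kr^{-1/K}\ge2k/\varepsilon$. The expected time until the SEMO or the GSEMO has obtained a $\frac1{(1+\varepsilon)\gamma(K+1)}$-approximation is $\mathcal O(n(\log n+r^2))$, where the hidden constant is absolute.*

PROOF: Let $A=\mathrm{OPT}/((1+\varepsilon)\gamma(K+1))$. By Lemma 1, we may assume $\emptyset\in P$. If $w_1\ge A$, it suffices to insert $o_1$ into $\emptyset$, which takes expected time $\mathcal O(nr)$. So assume $w_1<A$.

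Define $0=y_0<\dots<y_{K+1}=|O|$ by $W(y_i)=i\cdot\mathrm{OPT}/(K+1)$, and let $\Delta_i=y_i-y_{i-1}$. Concavity of $W$ and $w_1<A$ give

$$1\le\Delta_1\le\dots\le\Delta_{K+1}\le r.$$

Define the nonincreasing function $d$ by $d(y)=\varepsilon A/(2\Delta_{i+1})$ for $y\in[y_{i-1},y_i)$, $1\le i\le K$, and $d(y)=0$ for $y\ge y_K$.

Let $S$ be feasible with $|S|\le j$ and $f(S)<A$, where $kj\in[y_{i-1},y_i)$ and $i\le K$. Apply Lemma 4 with $b=y_{i+1}$. We have $W(b)-W(kj)\ge(1+\varepsilon)\gamma A$ and $b-kj\le2\Delta_{i+1}$. Hence

$$G(S)\ge d(kj).\tag{6}$$

Let $J=\lceil y_K/k\rceil\le r$ and $\tau_j=\sum_{i<j}d(ki)$. We say that the run has reached stage $j$ if $P$ contains a feasible set of size at most $j$ and value at least $\tau_j$. Stage 0 has been reached, and a stage is never lost.

Suppose that stage $j<J$ has been reached and no member has value at least $A$. By (6), one specific insertion into one specific member leads to stage $j+1$. This has probability at least $1/(en(r+1))$. After an expected number of $\mathcal O(nr^2)$ iterations, the population therefore contains a set of value at least $\min\{A,\tau_J\}$.

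Finally, the monotonicity of $d$ and the inequality of arithmetic and geometric means give

$$\tau_J\ge\frac1k\int_0^{y_K}d(y)\,dy=\frac{\varepsilon A}{2k}\sum_{i=1}^K\frac{\Delta_i}{\Delta_{i+1}}\ge\frac{\varepsilon A}{2k}\,K\left(\frac{\Delta_1}{\Delta_{K+1}}\right)^{1/K}\ge\frac{\varepsilon A}{2k}\,Kr^{-1/K}\ge A.\qquad\square$$

COROLLARY 2: *For a submodular function satisfying (5) under $k$ matroid constraints, the SEMO and the GSEMO obtain in expected time $\mathcal O(n(\log n+r^2))$ the ratio*

$$\frac{\ln(1+(\ln r)/k)}{8\gamma\ln r}\ \text{ for all }k\text{ and }r,\qquad\text{and}\qquad(1-o(1))\frac{\ln\ln r}{\gamma\ln r}\ \text{ for fixed }k.$$

*For monotone functions, this holds with $\gamma=1$.*

PROOF: Let $L=\ln r$. The condition of Theorem 2 reads $K\ln(\varepsilon K/(2k))\ge L$.

For the first bound, let $y=L/k$ and $u=y/\ln(1+y)$, and recall that $u\ge\sqrt{1+y}$. Choose $\varepsilon=1$ and $K=\lceil2ku\rceil$. Then $K\ln(K/(2k))\ge2ku\ln u\ge ky=L$ and $K+1\le4ku$.

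For the second bound, choose $\varepsilon=1/\ln L$ and $K=\lceil L/(\ln L-3\ln\ln L)\rceil$. For large $r$ we have $\ln L\ge2k$ and thus $\ln(\varepsilon K/(2k))\ge\ln L-3\ln\ln L$, as required. □

Markov's inequality together with Corollaries 1 and 2 answers our question.

COROLLARY 3: *Fix $k\ge1$ and $0<\delta\le1/2$. Consider monotone submodular functions under $k$ matroid constraints with $n\ge r^{17(k+1)/\delta}$ and $r\to\infty$. For every time budget $T=\omega(n(\log n+r^2))$ with $T\le n^{k+1-\delta}$, the worst-case ratio that the GSEMO attains with probability $1-o(1)$ is $(1\pm o(1))\ln\ln r/\ln r$. For the SEMO, the same holds without an upper limit on $T$.*

The loss requires both blocking and diminishing returns. Without the latter, the greedy guarantee is retained.

THEOREM 3: *For a linear function with non-negative weights under $k$ matroid constraints, the expected time until the SEMO or the GSEMO has obtained a $1/k$-approximation is $\mathcal O(n(\log n+r^2))$.*

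PROOF: Let $S$ be feasible with $|S|\le j$ and $kj<|O|$. The proof of Lemma 4 with $b=kj+1$ gives a feasible insertion of one of $o_1,\dots,o_{kj+1}$. By linearity, its gain is at least $w_{kj+1}$. The stage argument of Theorem 2 then yields value at least $w_1+w_{k+1}+w_{2k+1}+\cdots\ge\mathrm{OPT}/k$. □

### 4.2 Upper Bound Based on Exchanges

The exponent $k+1$ in Corollary 1 cannot be increased. To show this, we use the following exchange property (Lee et al., 2009, Theorem 2.1). For independent sets $S$ and $O$ of a matroid, each $o\in O\setminus S$ can be assigned at most one element of $S\setminus O$ such that inserting $o$ and removing the assigned element keeps $S$ independent. No element is assigned twice.

THEOREM 4: *Let $f$ be a submodular function satisfying (5), subject to $k$ matroid constraints, and let $0<\varepsilon<1$. The expected time until the GSEMO has obtained a $\frac{1-\varepsilon}{k+\gamma}$-approximation is $\mathcal O(rn^{k+1}\log(2/\varepsilon))$.*

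PROOF: By Lemma 1, we may assume $\emptyset\in P$. Let $S$ be the member of largest value. Apply the exchange property in each matroid. For every $o\in O\setminus S$, this gives a set $D_o\subseteq S\setminus O$ of size at most $k$ such that $(S\setminus D_o)+o$ is feasible. Each element lies in at most $k$ of these sets.

Let $G_o$ be the gain of this exchange, and let $G_x$ be the gain of deleting $x\in S\setminus O$. Order $S$ with $S\cap O$ first, and define $v_x$ as in (1). By (1) and submodularity,

$$G_o\ge f(S+o)-f(S)-\sum_{x\in D_o}v_x,\qquad G_x\ge-v_x.$$

Writing $a^+=\max\{a,0\}$, we have $v_x^+\le v_x+G_x^+$. Moreover, $\sum_{x\in S\setminus O}v_x=f(S)-f(S\cap O)$. Summing over $o$ gives

$$\sum_oG_o^++k\sum_xG_x^+\ \ge\ f(S\cup O)+kf(S\cap O)-(k+1)f(S)\ \ge\ \mathrm{OPT}-(k+\gamma)f(S).$$

The last step uses $\mathrm{OPT}\le f(O\setminus S)+f(S\cap O)$ and (5) with $Q=O\setminus S$.

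Let $\Phi=(\mathrm{OPT}/(k+\gamma)-f(S))^+$. The left-hand side above is at least $\Phi$, and this remains true if every gain is capped at $\Phi$. Each exchange has probability at least $p=1/(e(r+1)n^{k+1})$, and each deletion has probability at least $n^kp\ge kp$. Hence $\Phi$, which never increases, decreases by at least $p\Phi$ in expectation.

After $t$ iterations, $\Phi$ exceeds $\varepsilon\,\mathrm{OPT}/(k+\gamma)$ with probability at most $\min\{1,(1-p)^t/\varepsilon\}$. Summing over $t$ proves the claim. □

## 5 Symmetric Submodular Functions under Matroid Constraints

The same picture holds for symmetric functions, which need not be monotone.

THEOREM 5: *Fix $k\ge1$, and consider symmetric submodular functions under $k$ matroid constraints.*

*(a) The SEMO and the GSEMO obtain a $(\frac12-o(1))\frac{\ln\ln r}{\ln r}$-approximation in expected time $\mathcal O(n(\log n+r^2))$.*

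*(b) Theorem 1 and Corollary 1 also hold with a weighted hypergraph cut function in place of the coverage function.*

*(c) For $0<\varepsilon<1$, the GSEMO obtains a $\frac{1-\varepsilon}{k+2}$-approximation in expected time $\mathcal O(rn^{k+1}\log(2/\varepsilon))$.*

PROOF: For disjoint $S$ and $Q$, submodularity gives $f(S\cup Q)+f(X\setminus S)\ge f(X)+f(Q)$. As $f(X\setminus S)=f(S)$, inequality (5) holds with $\gamma=2$. Parts (a) and (c) follow from Corollary 2 and Theorem 4.

For (b), take the instance of Section 3.1. Let $\tilde f(S)$ be the weight of the items covered by both $S$ and $X\setminus S$. This is the cut function of the hypergraph with one hyperedge per item, so it is symmetric and submodular.

Every item is covered by at least two heads or by at least two elements of one slot. A feasible set contains at most one of these, so its complement covers every item. Thus $\tilde f$ and $f$ agree on all feasible sets, and the algorithms behave identically on the two instances. □

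Part (c) also improves the bound $\mathcal O(\frac1\varepsilon n^{k+6}\log n)$ of Friedrich and Neumann (2015, Theorem 4). By part (b), the power of $n$ in part (c) cannot be lowered in any bound of the form $r^{\mathcal O(1)}n^{a}$.

## 6 Discussion and Open Problems

Keeping the best solution of each size is enough to imitate the greedy algorithm under a cardinality constraint, and also for linear functions under matroid constraints. For monotone submodular functions under a fixed number of matroid constraints, it guarantees the ratio $(1\pm o(1))\ln\ln r/\ln r$ and no more. The constant ratios of the GSEMO in this setting come from exchanges, and in the worst case they require time $n^{k+1-o(1)}$.

Several questions remain.

- Our lower bound uses loops and identical elements to control the order of events, and it needs $n$ to be a large power of $r$. We do not know whether the same loss occurs when $n=\mathcal O(r)$.
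- For symmetric functions, the leading constant is only known to lie between $1/2$ and $1$.
- Theorems 1 and 2 hold for all $k$, but we have matched them only for fixed $k$. It would be interesting to determine the ratio when $k$ grows with $r$.
- It is open whether a different second objective or selection rule, still using only values and feasibility, lets a Pareto optimizer with one-bit mutations retain the ratio $1/(k+1)$.
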